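# Message Transmission with an Informed Jammer under a Cost Constraint: Uncomputability of the Deterministic Capacity, Correlation as a Remedy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study arbitrarily varying classical-quantum channels whose jammer knows the codeword and is subject to one additive cost constraint. We prove that no algorithm approximates the deterministic capacity within any additive constant. This holds already for finite classical channels with 0/1 transition probabilities, integer costs and an integer budget. It also holds for the best asymptotic rate of codes with a prescribed minimum distance, when the alphabet is a finite metric space given as input. The proof needs the cost constraint, so it does not cover the Shannon capacity of graphs.

We then determine how much correlation removes this obstacle. Suppose that a code of length $n$ may use $l_n$ samples of a classical source $(V',V)$ with $I(V';V)>0$, which the jammer does not observe. If $l_n$ exceeds $\log n/I(V';V)$ by a constant factor, the capacity has a computable single letter formula. If $l_n$ falls short of it by a constant factor, the capacity equals the deterministic one.

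## I. Introduction

The arbitrarily varying channel of [1] describes communication in the presence of a jammer who selects the channel state in each use. When the jammer is unconstrained and does not see the codeword, the theory is well developed. The deterministic capacity is zero or equals the randomness assisted capacity [2], [3], and any correlated source can replace common randomness [4], [5].

A jammer who sees the codeword is much harder to treat. The deterministic capacity then corresponds to the maximal error criterion. It contains the zero-error capacity as a special case [6]; for a large class of unconstrained channels it was found in [7]. With a cost constraint on the jammer, it also contains the problem of the best rate of codes with a given minimum distance. Its positivity in this general setting is studied in [8].

Shared resources simplify the problem. Randomness assisted capacities were obtained for classical channels in [9], [10], and for arbitrarily varying classical-quantum channels (AVCQCs) in [11]. Boche, Cai and Cai [12] showed that against an unconstrained informed jammer, any correlated source is as good as common randomness. Their codes use $O(\log n)$ samples, with a constant that depends on the channel.

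The authors of [12] also asked whether these capacities can be evaluated by a Turing machine. For the deterministic capacity they gave a negative answer, based on a discontinuity in the transition probabilities. Such an argument concerns algorithms that receive the channel through approximations. It leaves open what happens when the channel is given exactly. The rank of a matrix, for example, is discontinuous but easy to compute for rational matrices.

We settle the question for exactly given channels with a cost constraint. From a Turing machine and an integer $G$ we construct a finite 0/1 channel with one constraint, together with a number $r$. The deterministic capacity is at least $r+G$ if the machine halts, and at most $r$ otherwise (Theorem 1). This gap persists on a whole interval of budgets.

The capacity of our channel is the best rate of codes with a given minimum distance over a finite metric space. Manin [13] asked whether this rate is computable for the Hamming metric. Theorem 1 gives a negative answer when the metric is part of the input.

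Undecidability and uncomputability are known for channels with memory [14], for networks [15], [16], and for capacities of quantum channels [17], [18]. Our channel is classical and memoryless, with one sender and one receiver. The source of hardness is the theorem of Bowen, Chapman, Lubotzky and Vidick on subgroup tests [19], [20].

Our second result locates the amount of correlation at which computability returns. With or without a cost constraint, the capacity passes from the deterministic value to a single letter formula at $\log n/I(V';V)$ samples (Theorem 2). This threshold does not depend on the channel.

## II. Definitions and Communication Models

### A. Basic Notations

Alphabets are finite, Hilbert spaces have finite dimension, and logarithms have base 2. We write $[m]=\{1,\dots,m\}$ and denote symmetric difference by $\triangle$. For a distribution $P$ and states $\tau(x)$, the Holevo quantity is
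$$\chi(P;\tau)=S\Big(\sum_xP(x)\tau(x)\Big)-\sum_xP(x)S(\tau(x)).$$
Functions of letters, and of pairs of letters, are extended to words by summing over the positions.

### B. Communication Scenarios

**Definition 1.** An AVCQC with costs, denoted $\mathcal W$, consists of states $\rho(x,s)$ on a space $\mathcal H$, for $x\in\mathcal X$ and $s\in\mathcal S$, and a function $g:\mathcal S\to[0,\infty)$ with $\min g=0$. For a budget $\Lambda>0$, a sequence $\mathbf s\in\mathcal S^n$ is *admissible* if $g(\mathbf s)\le n\Lambda$. The output is $\rho(\mathbf x,\mathbf s)=\bigotimes_i\rho(x_i,s_i)$.

The model of [12] is the case $g=0$. Classical channels are those with diagonal states.

**Definition 2.** Let $(\mathcal X,d)$ be a finite metric space. The classical channel $\mathcal W_d$ has as states and as outputs the sets $\{x,x'\}\subseteq\mathcal X$ with one or two elements. The state $s=\{x,x'\}$ costs $d(x,x')$. On input $x$ and in state $s$, the output is $s$ if $x\in s$, and $\{x\}$ otherwise.

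Thus the jammer may add one false letter to the true one, and pays their distance. Let $A_d(n,\Lambda)$ be the largest size of a subset of $\mathcal X^n$ in which all distances between distinct words exceed $n\Lambda$.

### C. Code Concepts and Resources

**Definition 3.** Let $(V',V)$ be a source on $\mathcal V'\times\mathcal V$. An $(n,l,J)$ code consists of encoders $u_{\mathbf v'}:[J]\to\mathcal X^n$ for $\mathbf v'\in\mathcal V'^l$, and measurements $\{D_j^{\mathbf v}\}_{j\in[J]}$ for $\mathbf v\in\mathcal V^l$. Its error is
$$\max_{\mathbf s(\cdot)}\frac1J\sum_{j,\mathbf v',\mathbf v}P^l_{V'V}(\mathbf v',\mathbf v)\,\operatorname{tr}\Big[\rho\big(u_{\mathbf v'}(j),\mathbf s(u_{\mathbf v'}(j))\big)(\mathbb 1-D_j^{\mathbf v})\Big],$$
where $\mathbf s(\cdot)$ maps codewords to admissible sequences.

**Definition 4.** The capacity $C(\mathcal W,\Lambda;(l_n))$ is the supremum of $\liminf\frac1n\log J_n$ over sequences of $(n,l_n,J_n)$ codes whose error tends to zero. For $l_n=0$ we obtain the *deterministic capacity* $C(\mathcal W,\Lambda)$.

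With $\rho_Q(x)=\sum_sQ(s|x)\rho(x,s)$, put
$$\chi_\Lambda(P)=\min\Big\{\chi(P;\rho_Q):\sum_{x,s}P(x)Q(s|x)g(s)\le\Lambda\Big\},\qquad C^*(\mathcal W,\Lambda)=\sup_P\chi_\Lambda(P).$$

## III. Main Results and Proofs

### A. From Subgroup Tests to Codes

#### 1. Proof Concepts

We first work with a symmetric function $c$ that may take negative values, and ask for codes with $c(\mathbf u,\mathbf u')>0$ for all distinct codewords. Section III B converts $c$ into a metric.

Each letter has $k$ slots of a kind $A$ and $k$ slots of a kind $B$. In the intended codes, the $A$-slots carry the data and each $B$-slot repeats one $A$-slot, possibly from a distant position. We call this pattern of repetitions a wiring. A finite action of a free group yields a wiring, and $c$ checks the stabilizers of that action.

The main task is the converse: an arbitrary code of nearly the same rate must contain a wiring. We let differences on $A$ count positively on average, and differences on $B$ negatively. This alone would be defeated by keeping all $B$-slots constant. We therefore measure differences with a function that is positive on average, but is nonpositive in every coordinate for some pair in each large code. Its construction uses the rank argument of Haemers [21]. Pairing it with its negative is analogous to Alon's pairing of a graph with its complement [22].

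#### 2. Wirings

Let $\mathcal K$ be a finite set of nontrivial elements of the free group on a finite set $\mathcal G$, and let $\mathcal D$ be a family of subsets of $\mathcal K$. In a right action on a nonempty finite set, call a point $p$ *bad* if $\{w\in\mathcal K:pw=p\}\notin\mathcal D$.

**Lemma 1** ([19], [20]). *From a Turing machine one can compute $(\mathcal G,\mathcal K,\mathcal D)$ and a rational $\lambda_0\in(0,1]$ with the following properties. If the machine halts, there are finite actions with an arbitrarily small fraction of bad points. Otherwise, every finite action has at least a fraction $\lambda_0$ of bad points.*

In the terminology of these papers, the subgroup test associated with the machine has sofic value $1$ in the first case and at most $1-\lambda_0$ in the second. We let $\mathcal D$ consist of the patterns that pass all challenges of positive probability. We may assume that $\mathcal K\ne\emptyset$ and that every generator occurs in some word of $\mathcal K$.

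**Definition 5.** A *wiring problem* consists of a finite set $\mathcal L$ of labels, an integer $k\ge1$, and a function $\psi:\mathcal L\times2^{[k]}\times2^{[k]}\to\mathbb Z$ with $\psi(\ell,\emptyset,\emptyset)\le0$.

Let $A$ and $B$ be disjoint copies of $[n]\times[k]$. Their elements are called *slots*. Given labels $\ell_1,\dots,\ell_n$ and sets $E\subseteq A$, $F\subseteq B$ of *active* slots, put
$$\Psi(E,F)=\sum_{p=1}^n\psi(\ell_p,E_p,F_p),$$
where $E_p$ and $F_p$ are the parts at position $p$.

A *wiring* of size $n$ consists of such labels and a bijection $\pi:A\to B$. Its *wires* are the pairs $(\sigma,\pi\sigma)$. Its *defect* is
$$\max_{E\subseteq A}\ -\tfrac1n\Psi(E,\pi E)\ \ge0.$$

**Lemma 2.** *From a Turing machine one can compute a wiring problem and a rational $\lambda\in(0,1]$ with the following properties. If the machine halts, there are wirings of arbitrarily small defect. Otherwise, every wiring has defect at least $\lambda$.*

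*Proof:* We start from Lemma 1.

**Labels.** Let $\mathfrak B$ be the ball in the free group whose radius is the greatest length of a word in $\mathcal K$. A label is a map $\ell:\mathfrak B\to[|\mathfrak B|]$. It *declares* $w\in\mathcal K$ if $\ell(w)=\ell(1)$. It is *bad* if the set of declared words is not in $\mathcal D$. For $h\in\mathcal G$ put
$$\mathrm{out}_h(\ell)=(\ell(hw))_w,\qquad \mathrm{in}_h(\ell)=(\ell(w))_w,$$
where $w$ runs over the elements with $w,hw\in\mathfrak B$.

**Slots.** Write each $w\in\mathcal K$ as a reduced word $h_1^{e_1}\cdots h_{|w|}^{e_{|w|}}$ with $e_i=\pm1$. Identify $[k]$ with the triples $(w,i,\pm)$, so that $k=2\sum_w|w|$. At each position, the $A$-slots with $h_i=h$ form the *out-cable* for $h$, and the corresponding $B$-slots form the *in-cable*.

Fix an injective numbering $\nu$ of the possible triples $(w,i,\cdot)$ below by positive integers. At a position with label $\ell$, give the $A$-slot $(w,i,\pm)$ the weight $\pm\nu(w,i,\mathrm{out}_{h_i}(\ell))$. Give the $B$-slot the weight $\pm\nu(w,i,\mathrm{in}_{h_i}(\ell))$. The weights in each cable sum to zero.

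The *entry* of $(w,i)$ is the $A$-slot $(w,i,+)$ if $e_i=1$, and the $B$-slot $(w,i,+)$ if $e_i=-1$. The *exit* is the other of these two slots. Let $a_{w,i},b_{w,i}\in\{0,1\}$ indicate whether the entry and the exit are active.

**The function $\psi$.** Let $\psi_1$ be the total weight of the active $A$-slots minus that of the active $B$-slots. Let $\psi_2$ be the number of out-cables with an active slot minus the number of such in-cables. Let
$$\psi_3=\sum_{w\in\mathcal K}\Big(\sum_{i<|w|}|b_{w,i}-a_{w,i+1}|-1[\ell\text{ declares }w]\,|b_{w,|w|}-a_{w,1}|\Big)-1[\ell\text{ is bad}].$$
Then $\psi_2,\psi_3\le k$. With $\kappa=\lceil38k^2/\lambda_0\rceil$, set
$$\psi=\kappa^2\psi_1+\kappa\psi_2+\psi_3.$$
We write $\Psi_1,\Psi_2,\Psi_3$ for the corresponding sums over positions.

**The halting case.** Take a finite action. Color its points with $|\mathfrak B|$ colors so that $p$ and $pw$ have different colors whenever $w\in\mathfrak B$ and $pw\ne p$. Let $\ell_p(w)$ be the color of $pw$. Then $\ell_p$ declares exactly the words that fix $p$. Wire the out-cable for $h$ at $p$, slot by slot, to the in-cable for $h$ at $ph$.

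For every $E$ we have $\Psi_1=\Psi_2=0$. For each $p$ and $w$, the path of $w$ from $p$ follows the wires $(w,1,+),\dots,(w,|w|,+)$. Let $z_i\in\{0,1\}$ indicate whether the $i$th of them is active. This path contributes
$$\sum_{i<|w|}|z_i-z_{i+1}|-1[pw=p]\,|z_{|w|}-z_1|\ \ge0$$
to $\Psi_3$. Hence the defect is at most the fraction of bad points.

**The other case.** Take any wiring. We may assume that its defect $\Delta$ is at most $1$.

Let $m_1$ be the number of *mismatched* wires, meaning those whose ends have different weights. Activate the wires whose $A$-end has the smaller weight. Since both total weights vanish, $\Psi_1\le-m_1/2$. Therefore
$$-n\le-\kappa^2m_1/2+\kappa kn+kn,\qquad\text{so}\qquad m_1\le6kn/\kappa.$$

Let $m_2$ be the number of in-cables fed by at least two out-cables. Activating each out-cable independently with probability $1/2$ gives $\mathbb E\Psi_2\le-m_2/4$. Fix a choice attaining this bound, and deactivate the mismatched wires. Now $\Psi_1=0$ and $\Psi_2\le-m_2/4+m_1$. Hence $m_2\le4m_1+8kn/\kappa$.

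Call an in-cable *sound* if it is fed by one out-cable and has no mismatched wire. That out-cable then belongs to the same generator $h$ and is mapped onto it slot by slot. If the two cables sit at $p$ and $p'$, then $\mathrm{out}_h(\ell_p)=\mathrm{in}_h(\ell_{p'})$.

The sound cables thus define a partial injection $p\mapsto p'$ for each $h$. Extend these injections to permutations by adding at most $m_1+m_2\le38kn/\kappa$ edges in total. This gives an action on $[n]$. Call $p$ *regular* if no path of a word of $\mathcal K$ from $p$ uses an added edge. At most $(k/2)\cdot38kn/\kappa\le\lambda_0n/2$ points are not regular.

For regular $p$, the equalities between out and in along the path give $\ell_p(w)=\ell_{pw}(1)$. So every word of $\mathcal K$ that fixes $p$ is declared.

Let $Y_w$ be the set of regular points that declare $w$ but are not fixed by it. Choose a uniformly random subset $T\subseteq Y_w$, and activate the wires $(w,i,+)$ along the paths from $T$. Then $\Psi_1=\Psi_2=0$, and all positive terms of $\Psi_3$ vanish. At $p\in Y_w$,
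$$|b_{w,|w|}-a_{w,1}|=\big|1[pw^{-1}\in T]-1[p\in T]\big|,$$
which has mean $1/2$. Hence $|Y_w|\le2\Delta n$.

Finally, the choice $E=\emptyset$ shows that at most $\Delta n$ labels are bad. A regular point that has no bad label and lies in no $Y_w$ is not a bad point. Therefore
$$\lambda_0\le\lambda_0/2+(2|\mathcal K|+1)\Delta,$$
and we may take $\lambda=\lambda_0/(4|\mathcal K|+2)$. ∎

#### 3. Two Auxiliary Results

**Lemma 3.** *Let $\gamma>0$ be rational. For every sufficiently large $q$ there is a symmetric $\omega:[q]^2\to\{-1,0,1\}$, vanishing exactly on the diagonal, with these properties.*

*(a) If $U,U'$ are independent with the same distribution, and no value has probability above $q^{-\gamma}$, then $|\mathbb E\,\omega(U,U')-\frac12|\le\gamma$.*

*(b) For every $N$, every subset of $[q]^N$ with more than $q^{\gamma N}$ elements contains distinct words $\mathbf y,\mathbf y'$ with $\omega(y_\sigma,y'_\sigma)\le0$ for all $\sigma$.*

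*An algorithm can find such $q$ and $\omega$, with $q$ a power of two above any given bound.*

*Proof:* Put $M=\lceil(\log q)^2\rceil$ and $D=M\lceil\log q\rceil$. Greedily choose vectors $\xi_u\in\mathbb F_2^D$, $u\in[q]$, any $M$ of which are linearly independent. Choose vectors $\zeta_u$ independently and uniformly subject to $\langle\xi_u,\zeta_u\rangle=1$. Set
$$t(u,v)=\langle\xi_u,\zeta_v\rangle\langle\xi_v,\zeta_u\rangle,\qquad \omega(u,v)=(-1)^{t(u,v)}\quad(u\ne v).$$

Within any set of $M$ elements, the bits $\langle\xi_u,\zeta_v\rangle$ with $u\ne v$ are independent and uniform. The values of $\omega$ on its $\binom M2$ pairs are therefore independent with mean $1/2$. By Hoeffding's inequality, their average differs from $1/2$ by more than $\gamma/2$ with probability at most $2\exp(-\gamma^2\binom M2/8)$. For large $q$ this is below $q^{-M}$. We can thus fix the $\zeta_u$ so that no set of $M$ elements has such a deviation.

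For (a), take $M$ independent samples and average $\omega$ over their pairs. The samples are distinct except with probability $M^2q^{-\gamma}/2$. Hence $|\mathbb E\omega-\frac12|\le\gamma/2+M^2q^{-\gamma}$, which is at most $\gamma$ for large $q$.

For (b), the matrix $\prod_\sigma t(y_\sigma,y'_\sigma)$ over $\mathbb F_2$ has unit diagonal. Its rank is at most $D^{2N}$, which is at most $q^{\gamma N}$ for large $q$. On a larger set of words it has a nonzero entry off the diagonal.

All conditions imposed on $q$ and on the vectors are decidable, so exhaustive search finds them. ∎

The next lemma is in the spirit of Farah's stability theorem for approximate Boolean homomorphisms [23]. We deduce it from the linearity test [24]: if $\varphi:\mathbb F_2^N\to\mathbb F_2$ violates $\varphi(x)+\varphi(y)=\varphi(x+y)$ on a fraction $\epsilon$ of all pairs, then it differs from some linear function on at most a fraction $\epsilon$ of all points.

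**Lemma 4.** *Let $|A|=|B|=N$. Suppose that $f:2^A\to2^B$ satisfies*
$$\big||f(E)\cap f(E')|-|E\cap E'|\big|\le m\quad\text{for all }E,E'.$$
*Then there is a bijection $\pi:A\to B$ with $|f(E)\triangle\pi E|\le1100m$ for all $E$.*

*Proof:* Suppose that a signed sum of $j$ indicator vectors $1_{E_i}$ is zero. The same sum of the vectors $1_{f(E_i)}$ then has squared norm at most $j^2m$, so it has at most $j^2m$ nonzero entries. Apply this to
$$1_R-1_{R\triangle E}-1_{E\cap R}+1_{E\setminus R}=0,\qquad 1_E-1_{E\cap R}-1_{E\setminus R}=0.$$
Adding the results modulo 2 gives
$$|f(E)\triangle f(R)\triangle f(R\triangle E)|\le25m.\tag{1}$$

Apply the linearity test to each coordinate $\tau\in B$. It yields sets $T_\tau\subseteq A$ such that the map $\tilde f(E)=\{\tau:|E\cap T_\tau|\text{ is odd}\}$ satisfies $\mathbb E|f(R)\triangle\tilde f(R)|\le25m$ for uniform $R$. For fixed $E$, both $R$ and $R\triangle E$ are uniform. So (1) gives, for every $E$,
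$$|f(E)\triangle\tilde f(E)|\le75m,\qquad\big||\tilde f(E)|-|E|\big|\le76m.\tag{2}$$

Let $n_0$ count the $\tau$ with $T_\tau=\emptyset$, and let $n_2$ count those with $|T_\tau|\ge2$. Averaging (2) over uniform $E$ gives $n_0\le152m$. Averaging over random $E$ of density $1/4$ gives
$$(N-n_0)/4+n_2/8\le N/4+76m,$$
so $n_2\le912m$.

Let $E_0$ be the set of $\sigma$ such that no $T_\tau$ equals $\{\sigma\}$. Then $|\tilde f(E_0)|\le n_2$, and hence $|E_0|\le988m$. For $\sigma\notin E_0$ choose $\pi\sigma$ with $T_{\pi\sigma}=\{\sigma\}$, and extend $\pi$ to a bijection. The sets $\tilde f(E)$ and $\pi E$ agree outside $\pi E_0$. Together with (2), this proves the lemma. ∎

#### 4. Codes of High Rate Contain Wirings

**Lemma 5.** *From a wiring problem, a rational $\lambda\in(0,1]$ and a positive integer $G$, one can compute a finite set $\mathcal U$, a symmetric $c:\mathcal U^2\to\mathbb Q$ with $c(u,u)\le0$, and rationals $r,\delta>0$ with these properties.*

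*(a) Suppose that there are wirings of arbitrarily small defect. Then for all multiples $n$ of some $n_0$ there is a set $\mathcal C\subseteq\mathcal U^n$ with $|\mathcal C|\ge2^{n(r+G)}$ and $c(\mathbf u,\mathbf u')\ge4\delta n$ for all distinct words in it.*

*(b) Suppose that every wiring has defect at least $\lambda$. Then for large $n$, every set $\mathcal C\subseteq\mathcal U^n$ with $c(\mathbf u,\mathbf u')>0$ for all distinct words in it has $|\mathcal C|<2^{nr}$.*

*Proof:* Put
$$\beta=\frac\lambda{2k},\qquad b=1+\max|\psi|,\qquad\theta=\frac\lambda{10^6kb},\qquad\Gamma=\frac b\theta,\qquad\gamma=\theta^2.$$
Take $q$ and $\omega$ from Lemma 3, with $q$ a power of two such that
$$q^\gamma\ge\max\{32,|\mathcal L|,1/\gamma\},\qquad\gamma k\log q\ge2G.$$
Set $r=(1-\gamma)k\log q$ and $\delta=\lambda\gamma/64$.

Let $\mathcal U=\mathcal L\times[q]^k\times[q]^k$. For letters with different labels set $c=0$. For $u=(\ell,y,z)$ and $u'=(\ell,y',z')$, put $E=\{j:y_j\ne y'_j\}$ and $F=\{j:z_j\ne z'_j\}$, and set
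$$c(u,u')=\Gamma\sum_{j=1}^k\big(\omega(y_j,y'_j)-\omega(z_j,z'_j)\big)+\psi(\ell,E,F)+\beta|E|.$$
A word of length $n$ consists of $n$ labels and one symbol from $[q]$ in each slot of $A\cup B$. Write $N=kn$.

**Proof of (a).** Take a wiring of defect at most $\lambda\gamma/16$, and let $n_0$ be its size. Disjoint unions of copies have the same defect. By the Gilbert bound, there is a subset of $[q]^A$ with Hamming distance at least $\gamma N/4$ and size at least
$$q^N/(2^Nq^{\gamma N/4})\ge q^{(1-\gamma/2)N}\ge2^{n(r+G)}.$$
Complete each of its elements to a word by using the labels of the wiring and copying slot $\sigma$ into slot $\pi\sigma$. Suppose that two words differ on $E\subseteq A$. The $\omega$-terms cancel, so
$$c(\mathbf u,\mathbf u')=\Psi(E,\pi E)+\beta|E|\ge-\lambda\gamma n/16+\lambda\gamma n/8=4\delta n.$$

**Proof of (b).** Suppose that $|\mathcal C|\ge q^{(1-\gamma)N}$. Pass to the most frequent sequence of labels, so that now $|\mathcal C|\ge q^{(1-2\gamma)N}$. Put
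$$\Phi(E,F)=\Psi(E,F)+\beta|E|.$$
Then $|\Phi|\le bn$, and changing the activity of one slot changes $\Phi$ by at most $2b$. The *active slots* of a set of words are those on which the set is not constant.

*Step 1: independent pairs.* Call a nonempty set $Z\subseteq\mathcal C$ *spread* if no symbol has frequency above $q^{-\gamma}$ in any active slot. Every nonempty $Y\subseteq\mathcal C$ contains a spread set of size at least $q^{-2\gamma N}|Y|$. Indeed, we may repeatedly restrict to a symbol that is too frequent, and this happens at most $2N$ times. This device is familiar from communication complexity [25].

Let $Z$ be spread, with $|Z|\ge2$ and active sets $E\subseteq A$, $F\subseteq B$. Draw two independent uniform words from $Z$. They coincide with probability at most $q^{-\gamma}\le\gamma$, so the mean of $c$ is at least $-\gamma bn$. They agree in a given active slot with probability at most $\gamma$. By Lemma 3(a), the mean of $c$ is therefore at most
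$$\tfrac\Gamma2(|E|-|F|)+2\Gamma\gamma N+\Phi(E,F)+4b\gamma N.$$
Since $b\le\Gamma$, we obtain
$$\tfrac\Gamma2(|E|-|F|)+\Phi(E,F)\ge-7\Gamma\gamma N.\tag{3}$$
In particular, every spread set, including a singleton, satisfies
$$|F|\le|E|+16\theta N.\tag{4}$$

*Step 2: each side nearly determines the word.* Suppose that $Y\subseteq\mathcal C$ is constant on $A$. By (4), its spread subsets have at most $q^{16\theta N}$ elements. Hence $|Y|\le q^{18\theta N}$.

Suppose instead that $Y$ is constant on $B$. If $|Y|>q^{\gamma N}$, Lemma 3(b) gives two words with $\omega=-1$ on the whole set $E$ where they differ. For these words
$$c\le-\Gamma|E|+\Phi(\emptyset,\emptyset)+2b|E|\le0,$$
which is impossible. Hence $|Y|\le q^{\gamma N}$.

Consequently, any $Y\subseteq\mathcal C$ whose active slots lie in $E\cup F$ satisfies
$$\log_q|Y|\le|E|+18\theta N,\qquad\log_q|Y|\le|F|+\gamma N.\tag{5}$$

*Step 3: a base word.* For $\mathbf u\in\mathcal C$ and $D\subseteq A\cup B$, let $q^{h(D)}$ be the number of words of $\mathcal C$ that agree with $\mathbf u$ outside $D$. We claim that some $\mathbf u$ has both of the following properties.

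(i) For all $D,D'$ we have $h(D\cup D')+h(D\cap D')\ge h(D)+h(D')-\gamma N$.

(ii) For each $E\subseteq A$, the word $\mathbf u$ lies in a spread set $Z_E$ that is constant on $A\setminus E$ and has $\log_q|Z_E|\ge|E|-5\gamma N$.

Choose $\mathbf u$ uniformly, and let $p$ denote its marginal distributions. For sets of slots $S,T$,
$$\mathbb E\,\frac{p(\mathbf u_S)\,p(\mathbf u_T)}{p(\mathbf u_{S\cup T})\,p(\mathbf u_{S\cap T})}\le1.$$
Take $S,T$ to be the complements of $D,D'$. By Markov's inequality, (i) fails for a given pair with probability at most $q^{-\gamma N}$.

For (ii), fix $E$. Any set of at least $q^{(1-3\gamma)N}$ words contains at least $q^{|E|-3\gamma N}$ words that agree on $A\setminus E$. It therefore contains a spread set of the required kind. Remove such sets from $\mathcal C$ as long as possible. At most a fraction $q^{-\gamma N}$ of $\mathcal C$ remains.

The total probability of failure is at most $(16^N+2^N)q^{-\gamma N}<1$. Fix a word $\mathbf u$ with both properties.

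*Step 4: the wiring.* Let $E^\flat\subseteq E$ and $f(E)\subseteq B$ be the active sets of $Z_E$. By (ii), (4) and (5),
$$|E^\flat|\ge|E|-23\theta N,\qquad|E|-6\gamma N\le|f(E)|\le|E|+16\theta N.\tag{6}$$
Put $D=E\cup f(E)$ and $D'=E'\cup f(E')$. Since $\mathbf u\in Z_E\cap Z_{E'}$, properties (i) and (ii) give
$$h(D\cup D')+h(D\cap D')\ge|E|+|E'|-11\gamma N.$$
Bound one term on the left by the first inequality in (5), and the other term by the second. The two ways of doing this give
$$|f(E)\cap f(E')|\ge|E\cap E'|-30\theta N,$$
$$|f(E)\cup f(E')|\ge|E\cup E'|-30\theta N.$$
The second line and (6) imply $|f(E)\cap f(E')|\le|E\cap E'|+62\theta N$. Lemma 4 now provides a bijection $\pi$ with
$$|f(E)\triangle\pi E|\le68200\,\theta N\quad\text{for all }E.\tag{7}$$

*Step 5: the contradiction.* The labels of $\mathcal C$ and the bijection $\pi$ form a wiring. Its defect is at least $\lambda$, so some $E_0$ has
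$$\Phi(E_0,\pi E_0)\le-\lambda n+\beta N=-\lambda n/2.$$
For large $n$, we can add at most $\theta N$ slots to $E_0$ and obtain a set $E$ with $|E|>5\gamma N$. Then $|Z_E|\ge2$.

By (6) and (7), the pair $(E^\flat,f(E))$ differs from $(E_0,\pi E_0)$ in at most $70000\,\theta N$ slots. Also $|E^\flat|-|f(E)|\le6\gamma N$. Applying (3) to $Z_E$ gives
$$0\le10\Gamma\gamma N-\lambda n/2+140000\,b\theta N.$$
But $\Gamma\gamma N=b\theta N=10^{-6}\lambda n$, so the right side is negative. ∎

### B. Uncomputability of the Deterministic Capacity

**Theorem 1.** *From a Turing machine and a positive integer $G$, one can compute a finite metric space $(\mathcal X,d)$ with integer distances, positive integers $\Lambda_0<\Lambda_1$, and a rational $r$, such that for every $\Lambda\in[\Lambda_0,\Lambda_1]$:*

*1. If the machine halts, then $C(\mathcal W_d,\Lambda)\ge r+G$.*

*2. If the machine does not halt, then $C(\mathcal W_d,\Lambda)\le r$.*

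*The same bounds hold under the maximal error and zero error criteria, and for both the lower and the upper limit of $\frac1n\log A_d(n,\Lambda)$.*

*Proof:* We first relate the capacity to $A_d$. Two words have a common output under admissible states exactly when $d(\mathbf x,\mathbf x')\le n\Lambda$. Indeed, wherever $x_i\ne x'_i$, a common output requires the state $\{x_i,x'_i\}$. Conversely, using these states at all positions produces a common output. So $A_d(n,\Lambda)$ messages can be sent with zero error.

Now take a deterministic code with $J$ messages and error at most $1/4$. For a codeword $\mathbf x$, let $e(\mathbf x)$ be the largest conditional error probability over admissible states. At least $J/2$ messages have a codeword with $e(\mathbf x)<1/2$. Such a codeword serves only one message, and no two such codewords have a common output. Hence $J\le2A_d(n,\Lambda)$. Under each of the three criteria, the capacity therefore equals $\liminf\frac1n\log A_d(n,\Lambda)$.

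Apply Lemmas 2 and 5. Put
$$c_0=\max|c|,\qquad K=3c_0,\qquad\alpha=\delta/(4c_0).$$
Choose an integer $Q$ with $Q^\alpha\ge2|\mathcal U|$, and let $\mathcal X=\mathcal U\times[Q]$. For distinct letters define
$$d\big((u,t),(u',t')\big)=\begin{cases}K+c(u,u')&\text{if }t\ne t',\\ K-c_0&\text{if }t=t'.\end{cases}$$
All nonzero distances lie in $[2c_0,4c_0]$, so $d$ is a metric. Moreover, $d\le K+c(u,u')$ for all pairs of letters, including equal ones. Let $\Lambda\in[K,K+2\delta]$.

Suppose that the machine does not halt. In a set of words with distances above $n\Lambda$, the $\mathcal U$-parts of any two distinct words satisfy $c>0$. These parts are distinct, since $c(u,u)\le0$. Lemma 5(b) gives $A_d(n,\Lambda)<2^{nr}$ for large $n$.

Suppose that the machine halts, and take $\mathcal C$ from Lemma 5(a). By the Gilbert bound, $[Q]^n$ contains at least $Q^{\alpha n}/2^n\ge|\mathcal U|^n$ words, any two of which agree in at most $\alpha n$ positions. Attach distinct such words to the elements of $\mathcal C$. All resulting distances are at least
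$$Kn+4\delta n-4c_0\alpha n=(K+3\delta)n.$$
For lengths not divisible by $n_0$, pad with fewer than $n_0$ fixed letters. The distances still exceed $n\Lambda$ for large $n$. Hence $\liminf\frac1n\log A_d(n,\Lambda)\ge r+G$.

Finally, multiply $d$, $K$ and $K+2\delta$ by a common denominator. ∎

### C. Correlation Assisted Capacity Formula

The codes of [12] create a key in a short prefix. A jammer with a cost constraint may attack such a prefix at full strength. We therefore use the source to authenticate the codeword, following the ideas of [9] and [26]. The authentication is a form of identification code [27], and the converse uses channel resolvability [28].

**Lemma 6.** *Let $0<R<\chi_\Lambda(P)$. There is a constant $L$ such that for large $n$ there are $\lceil2^{nR}\rceil$ words $\mathbf x_m$ and projectors $T_m$ with*
$$\sum_mT_m\le L\mathbb 1,\qquad\operatorname{tr}\rho(\mathbf x_m,\mathbf s)T_m\ge1-o(1),$$
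*uniformly in $m$ and in admissible $\mathbf s$.*

*Proof:* Choose $\eta>0$ with $R+5\eta<\chi_\Lambda(P)$. For each $Q$ allowed in the definition of $\chi_\Lambda(P)$, mix the states $\rho_Q(x)$ slightly with the maximally mixed state. Call the results $\tau(x)$, and put $\bar\tau=\sum_xP(x)\tau(x)$. For a distribution $\mu$ on $\mathcal X\times\mathcal S$, define
$$\alpha(\mu)=\sum_{x,s}\mu(x,s)\operatorname{tr}\rho(x,s)\log\tau(x),\qquad\beta(\mu)=\sum_{x,s}\mu(x,s)\operatorname{tr}\rho(x,s)\log\bar\tau.$$
If the mixing is slight enough, their values $\alpha,\beta$ at $\mu=P\times Q$ satisfy $\alpha-\beta>R+5\eta$. Both functions stay within $\eta$ of these values on a neighborhood of $P\times Q$.

By compactness, finitely many of these neighborhoods, indexed by $a$, cover all $\mu$ of cost at most $\Lambda$ whose input marginal lies in a sufficiently small neighborhood $\mathcal O$ of $P$. Define the spectral projectors
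$$\Pi_{\mathbf x,a}=\Big\{\bigotimes_i\tau_a(x_i)\ge2^{n(\alpha_a-2\eta)}\Big\},\qquad\Pi_a=\big\{\bar\tau_a^{\otimes n}\le2^{n(\beta_a+2\eta)}\big\},$$
and put $T_{\mathbf x,a}=\Pi_a\Pi_{\mathbf x,a}\Pi_a$. For $\mathbf x\sim P^n$, we have $\mathbb ET_{\mathbf x,a}\le2^{-n(R+\eta)}\mathbb 1$.

Suppose that $\mathbf x$ has type in $\mathcal O$ and $\mathbf s$ is admissible. Take $a$ whose neighborhood contains their joint type. By Chebyshev's inequality, both projectors have probability $1-O(1/n)$ in $\rho=\rho(\mathbf x,\mathbf s)$. So $\operatorname{tr}\rho T_{\mathbf x,a}=1-o(1)$.

Let $T_{\mathbf x}$ be the spectral projector $\{\sum_aT_{\mathbf x,a}\ge1/n\}$. Then $\|(\mathbb 1-T_{\mathbf x})T_{\mathbf x,a}\|\le n^{-1/2}$, and hence
$$\|(\mathbb 1-T_{\mathbf x})\rho^{1/2}\|_2\le n^{-1/2}+\|(\mathbb 1-T_{\mathbf x,a})\rho^{1/2}\|_2=o(1).$$

Draw the $\mathbf x_m$ independently from $P^n$, conditioned on having type in $\mathcal O$, and put $T_m=T_{\mathbf x_m}$. Since $T_{\mathbf x}\le n\sum_aT_{\mathbf x,a}$, we have $\mathbb E\sum_mT_m\le2^{-n\eta/2}\mathbb 1$ for large $n$. The matrix Chernoff bound [29] gives
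$$\Pr\Big\{\Big\|\sum_mT_m\Big\|\ge L\Big\}\le(\dim\mathcal H)^n\big(e\,2^{-n\eta/2}/L\big)^L.$$
This tends to zero for a sufficiently large constant $L$. ∎

**Theorem 2.** *Let $\mathcal W$ be an AVCQC with costs, let $\Lambda>0$, and let $(V',V)$ be a source with $I=I(V';V)>0$. Then*
$$C(\mathcal W,\Lambda;(l_n))=\begin{cases}C^*(\mathcal W,\Lambda)&\text{if }\liminf_n\, l_nI/\log n>1,\\[2pt] C(\mathcal W,\Lambda)&\text{if }\limsup_n\, l_nI/\log n<1.\end{cases}$$

*Proof:*

**The upper bound $C^*$.** Fix $0<\eta<\Lambda$. On seeing a word of type $P$, the jammer draws states memorylessly from a $Q$ that attains $\chi_{\Lambda-\eta}(P)$. The result is admissible with probability $1-o(1)$, uniformly in the word. So the decoding error still vanishes.

Given the type, the Holevo information between codeword and output is at most $n\chi_{\Lambda-\eta}(P)$, by subadditivity and concavity. The type has entropy $O(\log n)$. Fano's inequality therefore bounds the rate by $\sup_P\chi_{\Lambda-\eta}(P)$. Convexity in $Q$ gives
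$$\chi_{\Lambda-\eta}(P)\le\chi_\Lambda(P)+(\eta/\Lambda)\log\dim\mathcal H.$$
Now let $\eta\to0$.

**Achievability above the threshold.** Use $l=\lceil(1+\delta)\log n/I\rceil\le l_n$ samples, for a suitable $\delta>0$. Choose $\eta>0$ with $(1+\delta)(I-5\eta)>I$, and fix $\epsilon>0$. Let $J=\lceil2^{nR'}\rceil$, where $0<R'<R<\chi_\Lambda(P)$.

Write $H=H(V')$. Let $\mathcal T$ be the set of $\mathbf v'$ whose probability lies between $2^{-l(H+\eta)}$ and $2^{-l(H-\eta)}$. Put
$$N(\mathbf v')=\{\mathbf v:P^l_{V|V'}(\mathbf v|\mathbf v')\ge2^{l(I-\eta)}P_V^l(\mathbf v)\}.$$
Then $P_V^l(N(\mathbf v'))\le2^{-l(I-\eta)}$. With probability $1-o(1)$ we have $\mathbf V'\in\mathcal T$ and $\mathbf V\in N(\mathbf V')$.

Let $t_0=\lceil2^{l(H-I+4\eta)}\rceil$. Independently for each message $j$, distribute the elements of $\mathcal T$ uniformly at random among cells $S_{(j,t)}$, $t\in[t_0]$. For $m=(j,t)$ put $B_m=\bigcup_{\mathbf v'\in S_m}N(\mathbf v')$. We claim that some choice of cells satisfies
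$$\Pr\{\mathbf V'\in S_m,\ \mathbf V\in B_{m'}\}\le\epsilon/t_0\qquad\text{for all }m\ne m'.\tag{8}$$

We use the Chernoff bound $\Pr\{Z\ge a\}\le2^{-a/b}$, valid for a sum $Z$ of independent terms in $[0,b]$ when $a\ge6\,\mathbb EZ$. It first shows that $|S_{m'}|\le6\cdot2^{l(I-3\eta)}$, except with probability $2^{-6\cdot2^{l(I-3\eta)}}$. In that case $P_V^l(B_{m'})\le\epsilon/12$ for large $n$.

Condition on such a cell $S_{m'}$. The elements of $\mathcal T$ fall into $S_m$ independently, each with probability at most $2/t_0$. So the left side of (8) is a sum of independent terms bounded by $2^{-l(H-\eta)}$, with mean at most $\epsilon/(6t_0)$. It exceeds $\epsilon/t_0$ with probability at most $2^{-(\epsilon/2)2^{l(I-5\eta)}}$. Both exponents grow faster than $n$, and there are only $2^{O(n)}$ pairs $(m,m')$. This proves (8).

Since $t_0$ is polynomial in $n$, we may index words from Lemma 6 by the pairs $m=(j,t)$. To send $j$, the sender transmits $\mathbf x_{(j,t)}$, where $\mathbf V'\in S_{(j,t)}$. If $\mathbf V'\notin\mathcal T$, we count an error. The receiver applies the square root measurement of the projectors $T_m$ with $\mathbf V\in B_m$.

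The Hayashi–Nagaoka inequality [30] states that for $0\le X\le\mathbb 1$ and $Y\ge0$,
$$\mathbb 1-(X+Y)^{-1/2}X(X+Y)^{-1/2}\le2(\mathbb 1-X)+4Y.$$
Hence the error under any jamming strategy is at most
$$o(1)+\frac4J\sum_m\sum_{m'\ne m}\Pr\{\mathbf V'\in S_m,\mathbf V\in B_{m'}\}\operatorname{tr}\rho(\mathbf x_m,\mathbf s(\mathbf x_m))T_{m'}.$$
By (8) and Lemma 6, this is at most $o(1)+4L\epsilon$. Since $\epsilon$ is arbitrary, $R'$ is achievable.

**Converse below the threshold.** Deterministic codes may always be used, so it suffices to turn an assisted code into a deterministic one. Samples can be ignored, so we may assume $l=\lfloor(1-\delta)\log n/I\rfloor$ with $0<\delta<1$. Choose $\eta>0$ with $(1-\delta)(I+2\eta)<I$.

Take a code with $J$ messages and error at most $\epsilon^2$, where $\epsilon<1/8$. Let $\mathbf X$ be its random codeword. Let $e(\mathbf x)$ be the largest conditional error probability over admissible states. Then $\mathbb Ee(\mathbf X)\le\epsilon^2$.

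We first approximate the law $\mu_{\mathbf x}$ of $\mathbf V$ given $\mathbf X=\mathbf x$. Draw $M=\lceil2^{l(I+2\eta)}\rceil$ independent samples from the law of $\mathbf V'$ given $\mathbf x$. Let $\nu_{\mathbf x}$ be the average of the corresponding conditional laws of $\mathbf V$.

Let $\mathcal E$ be the event $P^l_{V|V'}(\mathbf V|\mathbf V')>2^{l(I+\eta)}P_V^l(\mathbf V)$. Remove this event from the conditional laws. The remaining average at $\mathbf v$ has variance at most $2^{-l\eta}P_V^l(\mathbf v)\mu_{\mathbf x}(\mathbf v)$. By the Cauchy–Schwarz inequality,
$$\mathbb E\|\nu_{\mathbf x}-\mu_{\mathbf x}\|_1\le2\Pr\{\mathcal E\mid\mathbf x\}+2^{-l\eta/2}.$$
Since $\Pr\mathcal E\to0$, for large $n$ we can fix the samples so that $\mathbb E\|\nu_{\mathbf X}-\mu_{\mathbf X}\|_1\le\epsilon^2$. The number of possible laws $\nu_{\mathbf x}$ is at most $|\mathcal V'|^{lM}=2^{o(n)}$.

Call $\mathbf x$ *good* if $e(\mathbf x)\le\epsilon$ and $\|\nu_{\mathbf x}-\mu_{\mathbf x}\|_1\le\epsilon$. Good words have total probability at least $1/2$. Given $\mathbf x$ and a fixed state sequence, the channel output is independent of the pair formed by the message and $\mathbf V$. For good $\mathbf x$, the best guess from $\mathbf V$ alone therefore succeeds with probability at least $1-\epsilon$. So some set $\mathcal J_{\mathbf x}$ of at most $|\mathcal V|^l$ messages has conditional probability at least $1-\epsilon$.

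Select good words one at a time. As long as at most $\epsilon J/2$ messages have been assigned, some good $\mathbf x$ gives them conditional probability at most $\epsilon$. Select this word, and assign to it the unassigned part of $\mathcal J_{\mathbf x}$. That part has conditional probability at least $1-2\epsilon$. The process selects at least $\epsilon J/(2|\mathcal V|^l)$ distinct words. Keep those with the most frequent law $\nu_{\mathbf x}=\nu$.

These words form a deterministic code of size at least $J2^{-o(n)}$. Its decoder draws $\mathbf v$ from $\nu$, applies the old measurement, and outputs the word to which the decoded message was assigned. For every word and every admissible state sequence, the error is at most $\epsilon+2\epsilon+\epsilon$. Letting $\epsilon\to0$ completes the proof. ∎

## IV. Applications

### A. Computability and the Amount of Correlation

Call a channel and a budget *rational* if the costs, the budget, and the real and imaginary parts of all matrix entries are rational.

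**Corollary 1.** *Fix a source with $I=I(V';V)>0$ and a sequence $(l_n)$. Let the input be a rational AVCQC with costs and a rational budget.*

*1. If $\liminf l_nI/\log n>1$, an algorithm computes $C(\mathcal W,\Lambda;(l_n))$ to any requested accuracy.*

*2. If $\limsup l_nI/\log n<1$, and in particular if $l_n=0$, no algorithm approximates it within any fixed additive constant. This remains true for classical 0/1 channels.*

*Proof:* In the first case the capacity is $C^*$. The function $\chi(P;\rho_Q)$ is computable and has a computable modulus of continuity. A strategy $Q$ that exceeds the budget by $\xi<\Lambda$ becomes admissible after mixing in a state of cost zero with weight $\xi/\Lambda$. Optimization over rational grids therefore converges to $C^*$ at a computable rate.

In the second case the capacity is the deterministic one. An approximation with error less than $G/2$ would decide the halting problem by Theorem 1. ∎

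### B. Bounds on Error-Correcting Codes

Write $R_d(\Lambda)=\limsup\frac1n\log A_d(n,\Lambda)$.

**Corollary 2.** *There is no algorithm that, given a finite metric space with integer distances and a positive integer $\Lambda$, lists rational upper bounds on $R_d(\Lambda)$ whose infimum is within a fixed constant of $R_d(\Lambda)$. In particular, no computable hierarchy of linear or semidefinite programming bounds converges to the optimal rate for all finite metrics.*

*Proof:* Apply Theorem 1 with $G$ larger than the constant. The list contains a number below $r+G$ exactly when the machine does not halt. This would make the set of non-halting machines recursively enumerable. ∎

**Remark.** The alphabets in Theorem 1 depend on the machine. We do not show that the capacity of one particular channel is an uncomputable real number, and we make no claim about the Hamming metric. Our proof relies on adding distances across positions, so it does not apply to unconstrained jammers. Theorem 2 leaves open the critical case $l_n\sim\log n/I(V';V)$.
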